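# Tight Bounds on the Cache Miss Costs of Arbitrary Race-Free Dags Under Offline Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sequential locality survives on $p$ processors with private caches when the computation need not be series-parallel. Consider any dag that is free of races on blocks, with work $T_1$, span $T_\infty$, and sequential caching cost $Q$ for cache size $M$ and block size $B$. We give an offline, cache-oblivious schedule with $O(T_1/p+T_\infty)$ computation steps and $O(pQ+pT_\infty\cdot M/B)$ expected cache misses. If a miss takes time $b$, the sequential time is $T=T_1+bQ$. For $p\le (M/B)^2$ we give an offline schedule, using prefetching and caches of size $2M$, that runs in time $O(T/\sqrt p+bT_\infty\cdot M/B)$. The leading terms are optimal in the worst case, even for dags with arbitrarily large parallelism: linear speedup of the computation steps can force $\Omega(pQ)$ misses, and for $b\ge\sqrt p$ every schedule can be limited to an overall speedup of $O(\sqrt p)$.

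## 1 Introduction

A standard way to design a cache-efficient parallel algorithm is to give it a small span and a sequential order with few cache misses, and to leave the rest to the scheduler. For series-parallel (fork-join) computations this works well. Under work stealing, $S$ steals add $O(S\cdot M/B)$ misses [4, 1], and Cole and Ramachandran [7] showed that the total is $2Q+O(S\cdot M/B)$ whichever tasks are stolen. Programs with futures, pipelines or explicit task graphs need not be series-parallel, and no comparable theorem has been available for them in general.

In this paper, we find the worst-case cost for arbitrary race-free dags and offline schedulers. Linear speedup of the computation steps costs a factor of $\Theta(p)$ in cache misses. When the time for these misses is counted, Brent's principle holds with $\sqrt p$ in place of $p$, under the conditions given in Table 1.

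| Computation | Misses with $O(T_1/p+T_\infty)$ computation steps | Worst-case speedup with miss cost $b$ |
|---|---|---|
| Series-parallel [4, 1] | $Q+O(pT_\infty\cdot M/B)$ | $\Theta(p)$ |
| Any dag, from [6, 5] | $O(T_1)$ | $\Omega(p/b)$ |
| Any dag, this paper | $O(pQ+pT_\infty\cdot M/B)$; $\Omega(pQ)$ can be forced | $\Theta(\max\{\sqrt p,\ p/b\})$ |

*Table 1. Speedups are for computations with enough parallelism. The last row is for offline schedules of dags with no races on blocks. Its speedup bound assumes $p\le(M/B)^2$, prefetching, and caches of size $2M$.*

### 1.1 Related Work

Acar, Blelloch and Blumofe [1] showed that work stealing can destroy the locality of a dag that is not series-parallel. Later work counts *deviations* from the sequential order, each costing $O(M/B)$ misses. Spoonhower et al. [18] bounded them by $O(pT_\infty+tT_\infty)$ for programs that touch futures $t$ times. Singer, Xu and Lee [17] improved this with a different scheduler, but for general futures their bound still grows with the number of logically parallel touches. These quantities can be as large as the work. Herlihy and Liu [13] obtained $O(pT_\infty^2)$ deviations for structured single-touch futures. The lower bounds in [1, 18, 13] concern work stealing, and leave open whether another scheduler could achieve $O(Q)$ misses on all highly parallel dags.

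Sharper bounds are known for structured recursive algorithms [10, 7, 12, 8]. For one *shared* cache, Blelloch and Gibbons [3] handle every dag by enlarging the cache by $O(pT_\infty)$ blocks. Böhnlein, Papp and Yzelman [5] study arbitrary dags with private caches in a pebbling model, where their general upper bound charges transfers to every node. Papadimitriou and Ullman [16] proved a tradeoff between time and communication for the diamond dag. We know of no earlier nontrivial bound for arbitrary dags and private caches in terms of $T_1$, $T_\infty$ and $Q$.

### 1.2 Overview of Our Results

Our starting point is an observation in [7]. There the computation is divided into *task kernels*, which may interleave in the sequential order. Since at most two processors share each interleaved portion, $Q$ is only doubled. We show that every dag can be divided into balanced kernels, with an $O(p)$-fold interleaving, while its span measured in kernels stays $O(T_\infty)$.

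As in Hong and Kung [14], we cut the sequential order into phases with small working sets. Grouping nodes by phase and depth preserves parallelism but gives too many groups. Merging groups creates false dependencies, and these can form long paths. To control all such paths at once we use a theorem from social choice, due to Jiang, Munagala and Wang [15]. The nodes act as voters and the possible critical paths as candidates. We elect a few paths so that no other path is closer to much of the work, and merge groups according to their distance from the elected paths. This step uses discrete forms of the Whitney and Calderón–Zygmund decompositions [19], and a classical upcrossing argument.

*Organization of the Paper.* Section 2 states the main theorems. Section 3 derives the upper bounds from a theorem on task kernels, which is proved in Section 4. Section 5 gives the lower bounds. One counting lemma and the algorithmic details are in the appendix.

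## 2 Our Main Theorems

A *computation* is a dag with $T_1$ unit-time nodes and a fixed topological order, the *sequential order*. Its span $T_\infty$ is the largest number of nodes on a path. Each node accesses $O(1)$ blocks. We assume there are *no races on blocks*: if two nodes access the same block and one writes it, then they are joined by a directed path. In particular, as in [7], we do not treat false sharing.

There are $p$ processors with private caches and an unbounded shared memory. A processor can execute a node only if it holds current copies of that node's blocks. Loading a block (a *miss*) or writing one back occupies the processor for an integer time $b\ge1$. As in the parallel external memory model [2], the schedule controls these transfers, so it may prefetch. Each node is executed once.

We write $m=M/B$, and assume that $m$ exceeds a suitable constant. Let $Q\ge 1$ be the number of misses of the sequential order with an initially empty cache of size $M$ and optimal replacement. Let $T=T_1+bQ$.

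**Definition 2.1 (Task kernels).** A partition of a dag into *kernels* has $R$ *rounds* if the kernels can be labeled from $\{1,\dots,R\}$ so that every edge between different kernels goes to a larger label. A *kernel scheduler* runs each kernel without interruption on one processor, in sequential order, after the kernels that have edges into it.

**Theorem 2.1.** *For every dag, sequential order and $p$, there is a random partition into $O(pT_\infty)$ kernels, with $O(T_\infty)$ rounds and at most $\lceil T_1/(pT_\infty)\rceil$ nodes per kernel. It does not depend on $M$, $B$ or the memory accesses.*

*(i) Any greedy kernel scheduler finishes in $O(T_1/p+T_\infty)$ steps when transfers are not counted.*

*(ii) For every $M$, $B$ and fixed access pattern with no races on blocks, any kernel scheduler, with caches of size $M$ and optimal replacement, incurs $O(pQ+pT_\infty\cdot M/B)$ misses in expectation.*

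Our second theorem accounts for the time spent on transfers.

**Theorem 2.2.** *Let $p\le (M/B)^2$. Every computation with no races on blocks has an offline schedule, using prefetching and caches of size $2M$, with running time*
$$O\!\left(\frac Tp+\sqrt{\frac{T\cdot bQ}{p}}+bT_\infty\frac MB\right).$$
*In particular, the time is $O(T/\sqrt p+bT_\infty\cdot M/B)$.*

Alternatively, one can transfer blocks at every node of Brent's schedule [6], which takes time $O(bT_1/p+bT_\infty)$. The next theorem shows that the better of these two schedules is optimal in the worst case, for every ratio of work to misses.

**Theorem 2.3.** *Fix $p$, $M$, $B$ and $b$. In each part below there are computations with no races on blocks, and with $Q/T_\infty$ arbitrarily large, that have the stated property.*

*(i) Given an integer $s\ge1$ and any cache size for the $p$ processors, every execution that finishes in time $T_1/(16s)$ incurs at least $sQ/16$ misses, even if transfers take no time.*

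*(ii) Given $\rho\ge1$, and provided $p\le(M/B)^2$, we have $T_1=\Theta(\rho Q)$, and every execution with caches of size $2M$ takes time*
$$\Omega\!\left(\min\left\{\frac{bT_1}{p},\ \frac Tp+\sqrt{\frac{T\cdot bQ}{p}}\right\}\right).$$

Taking $s=\Theta(p)$ in (i) shows that the term $pQ$ in Theorem 2.1 is necessary. Taking $\rho=b$ in (ii) gives the following.

**Corollary 2.4.** *For $p\le(M/B)^2$ and caches of size $2M$, the worst-case speedup of the best offline schedule, over computations with no races on blocks and $T/T_\infty\ge bp\cdot M/B$, is $\Theta(\max\{\sqrt p,\,p/b\})$.*

Our schedules are computed from the whole dag, using an expected polynomial number of arithmetic operations (Appendix B). We make no claim about online schedulers, or about the optimality of the terms involving $T_\infty$.

## 3 The Cache Miss Analysis

Both upper bounds follow from a statement that does not mention caches.

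**Theorem 3.1 (Kernel theorem).** *Let $H$ be a dag of span at most $n$, whose nodes have rational weights in $[0,1]$ with total $w(H)$. Suppose a topological order of $H$ is cut into at most $n$ intervals, called phases. Then $H$ has a partition into $O(n+w(H))$ kernels with $O(n)$ rounds, such that each kernel lies in one phase and has weight at most $1$.*

We use two simple facts. First, a sequence of weights in $[0,1]$ with total $w$ can be cut greedily into at most $2w+1$ intervals of weight at most $1$. Second, the sequential execution can be cut greedily into $K\le 2Q/m+1$ *segments* with at most $m$ misses each. A segment accesses at most $2m$ blocks.

Any subsequence of a segment can be executed from an empty cache of size $M$ with at most $2m$ misses. To do so, load on demand and evict a block whenever the sequential execution does. Each miss is then either the first use of a block that was resident at the start of the segment, or can be charged to a distinct sequential miss.

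### 3.1 Proof of Theorem 2.1

Give each node weight $1/\lceil T_1/(pT_\infty)\rceil$, so that the total weight is at most $pT_\infty$. A *gap* is a position between two consecutive nodes of the sequential order. A kernel *straddles* a gap if it has nodes on both sides.

Let $\nu$ be any probability distribution on gaps, and let $n=T_\infty$. Cut the order at the gaps where the cumulative probability first reaches $1/n,\dots,(n-1)/n$. The gaps inside each resulting phase have probability at most $1/n$. Theorem 3.1 now gives a partition with the required kernel sizes, $O(pn)$ kernels and $O(n)$ rounds. A gap drawn from $\nu$ is straddled by $O(pn)/n=O(p)$ kernels in expectation.

There are finitely many partitions with these bounds on size, number and rounds. By the minimax theorem, there is a distribution over them under which *every* gap is straddled by $O(p)$ kernels in expectation. We use this distribution.

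A path of kernels contains $O(T_\infty\lceil T_1/(pT_\infty)\rceil)=O(T_1/p+T_\infty)$ nodes in all. Graham's bound for greedy scheduling [11] gives (i).

For (ii), let each kernel start with an empty cache and write back its modified blocks when it ends. Since there are no races, no concurrently running kernel writes a block that it accesses. Hence each nonempty intersection of a kernel with a segment costs at most $2m$ misses. The number of such intersections is at most the number of kernels plus, for each of the $K-1$ cuts, the number of kernels straddling it. The expected cost is therefore $O(m(pT_\infty+pQ/m))$. ∎

### 3.2 Proof of Theorem 2.2

Fix an integer $r$ with $1\le r\le\min\{m,p\}$, and let $\omega=bm/r\ge b$. The phases will be the $K$ segments. We give each round time $\omega$, and reassign processors only once every $r$ rounds.

**Adding transfers.** Give a node of depth $y\in\{0,\dots,T_\infty-1\}$ the *level* $3y+1$. For each phase and each block $\beta$ that it accesses, add a *fetch* of $\beta$ at level $3y$, where $y$ is the least depth of these accesses. If the phase writes $\beta$, also add a *flush* of $\beta$ at level $3y'+2$, where $y'$ is the greatest depth of its writes to $\beta$. Fetches and flushes have duration $b$.

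The operations of phase $x$ at level $\lambda$ form the *bundle* $(x,\lambda)$. Our schedule will obey the following rule.

> (R) Bundle $(x,\lambda)$ finishes before bundle $(x',\lambda')$ starts whenever $x\le x'$ and $\lambda<\lambda'$.

This rule enforces every edge of the dag. Since there are no races, it also places each flush of $\beta$ before all fetches of $\beta$ by later phases.

**The auxiliary dag.** Call a bundle *wide* if its duration exceeds $2bm$. A wide bundle consists of dag nodes of equal depth, which are therefore independent. Represent it by a chain of $r+1$ dummy nodes of weight $1$. Represent any other bundle by a chain of at most $4r+1$ pieces of duration at most $\omega$, with weight equal to duration divided by $\omega$. Join these chains as required by (R), and order them by phase and then by level.

The resulting dag $H$ has span $O(rT_\infty)$ and weight at most $(T_1+4bmK)/\omega$. Apply Theorem 3.1 with $n=\Theta(K+rT_\infty)$. Each phase of $H$ is a chain, so it has at most one kernel in any round.

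**The schedule.** Group the rounds into $O(n/r)$ *epochs* of $r$ rounds. In each epoch, list in sequential order the phases that have a kernel in it, and cut the list into *batches* of $p$. Run the batches one after another.

In a batch, each phase receives a processor, which first loads all of the phase's at most $2m$ blocks. The processors then execute the $r$ rounds in lockstep, skipping dummy nodes. A fetch reloads its block, and a flush writes its block back if it is dirty. Finally, all dirty blocks are written back. A batch takes time $O(bm+r\omega)=O(bm)$.

Each wide bundle is executed in a pause after the epoch containing its first dummy node. Cut it into jobs of at most $bm$ nodes. A job loads its blocks, executes its nodes and writes back, in time $O(bm)$. The jobs in a pause are run $p$ at a time.

**Correctness.** An edge of $H$ either stays in a kernel or goes to a later round, and it never goes to an earlier phase. So the batches respect it. The dummy nodes of a wide bundle occupy $r+1$ different rounds, so its last dummy node lies in a later epoch than its first. Thus (R) holds.

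A phase holds a dirty copy of $\beta$ only between its fetch and its flush, and these periods are disjoint for different phases. So no write-back overwrites newer data. Now let $v$ access $\beta$, and let $u$ be the last write to $\beta$ before $v$ in sequential order, if there is one. Later writes are descendants of $v$, and have not yet occurred.

If $u$ is in the phase of $v$, then either they run in the same batch, or the result of $u$ was written back before the batch or job of $v$ loaded $\beta$. If $u$ is in an earlier phase, its result is in memory before the fetch of $\beta$ in the phase of $v$. The copy used by $v$ was loaded at or after that fetch. In both cases the copy is current.

**Running time.** There are $O(n/r+(n+w(H))/p)$ batches and $O(T_1/(bm))$ jobs. Using $r\le p$ and $bmK\le2bQ+bm$, the total time is
$$O\!\left(\frac{bmn}{r}+\frac{r(T_1+bmK)}{p}\right)=O\!\left(\frac{bQ}{r}+\frac{rT}{p}+bmT_\infty\right).$$
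Take $r=\lceil\sqrt{p\cdot bQ/T}\,\rceil\le\lceil\sqrt p\,\rceil\le\min\{m,p\}$. ∎

## 4 Constructing the Task Kernels

We now prove Theorem 3.1. Let $N$ be a power of two with $2n\le N<4n$, and let $\Lambda=N+w(H)$.

### 4.1 The Grid and the Skeleton

We work in the grid of cells $(x,t)\in\{0,\dots,N-1\}^2$, with $x$ the column and $t$ the row. Distances are in the maximum norm. Numbering phases and depths from $0$, place a node of phase $x$ and depth $y$ in cell $(x,x+y)$. The weight of a set of cells is the weight of the nodes in it. Define
$$(x,t)\preceq(x',t')\quad\text{if}\quad 0\le x'-x\le t'-t .$$
Every edge of $H$ goes from a cell to a strictly larger cell in this order.

A *staircase* is a path of cells from $(0,0)$ to $(N-1,N-1)$ in which each step goes right or up. It has one cell on each antidiagonal $x+t=u$.

**Fact 4.1.** *The distance from a cell $c$ to a staircase is attained on the antidiagonal of $c$.*

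Indeed, suppose the staircase contains $c+(i,-i)$ with $i\ge0$. Its later cells are at least $i$ to the right of $c$, and its earlier cells are at least $i$ below $c$. The case $i<0$ is symmetric.

We use the following case of the theorem on approximately stable committees.

**Theorem 4.2 ([15, Theorem 1], for rankings).** *Suppose each of finitely many voters assigns a cost to each of finitely many candidates. For every integer $k\ge1$ there is a set of at most $k$ candidates such that any candidate is strictly preferred to all members of the set by at most a $32/k$ fraction of the voters.*

Let the voters be the cells, replicated in proportion to their weights. Let the candidates be the staircases, with distance as the cost, and take $k=\lceil\Lambda/N\rceil$. Add the two staircases that run along the border of the grid. The union $\Gamma$ of the chosen staircases is the *skeleton*. It has $O(\Lambda)$ cells, and for every staircase $\sigma$,
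$$w\{c:\operatorname{dist}(c,\sigma)<\operatorname{dist}(c,\Gamma)\}=O(N).\tag{1}$$

A dyadic square of side $\ell$ is *near* if its distance from $\Gamma$ is less than $\ell$. The parent of a near square is near. The maximal dyadic squares that are not near are the *tiles*, and they partition the complement of $\Gamma$.

If a square of side $\ell$ has a near parent, all its cells are within $4\ell-2$ of $\Gamma$. Thus the cells of a tile of side $\ell$ have distance between $\ell$ and $4\ell$ from $\Gamma$. A *shelf* is the top or bottom row of a dyadic square of side $\ell$, provided that all cells of this row have distance between $\ell$ and $4\ell$ from $\Gamma$.

**Lemma 4.3.** *For every staircase $\sigma$, the tiles that meet $\sigma$ have total weight $O(N)$, and the shelves that meet $\sigma$ have total length $O(N)$.*

*Proof.* If $\sigma$ meets a tile of side $\ell$, every cell of the tile is within $\ell-1$ of $\sigma$. So (1) gives the first claim.

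Charge a shelf of length $\ell$ to $\lceil\ell/2\rceil$ consecutive cells of $\sigma$, one of which is on the shelf. These cells have distance between $\ell/2$ and $5\ell$ from $\Gamma$. Hence a cell is charged for $O(1)$ values of $\ell$, and by $O(1)$ shelves for each value. ∎

### 4.2 Pinning Shelves

There are too many tiles to keep them all separate. We gather light tiles into rectangles that are heavy enough to pay for their own boundaries.

Each cell is *hidden*, *loose* or *claimed*. Initially all cells are hidden. For $\ell=N,N/2,\dots,1$, we process each dyadic interval $I$ of $\ell$ columns. A *run* is a maximal rectangle $I\times J$ of loose cells. There are two steps.

1. Claim every run of weight at least $\ell$.
2. Take the tiles of side $\ell$ over $I$ one at a time. If the tile has weight at least $\ell$, claim it. Otherwise make it loose, and claim the run containing it if that run has weight at least $\ell$.

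While $I$ is processed, each dyadic square of side $\ell$ over $I$ has all its cells in one state. It is hidden only if it is near, or is a tile that has not yet been taken.

Afterwards, every run over $I$ has weight less than $\ell$. So the runs present at the start of step 1 have weight less than $2\ell$, and every claimed run has weight less than $3\ell$. Every claimed rectangle has weight at least its width.

When a tile is claimed, we *pin* its top and bottom rows. When a run is claimed, we look at the square of side $\ell$ just beyond each of its two ends. This square exists because $\Gamma$ contains the border. If it is hidden, we pin that end row of the run.

Every pinned row is a shelf. For a run, this is because the row lies in tiles of side at least $\ell$ and is adjacent to a square with a near parent. The pinned shelves have total length at most $2w(H)$. Let $Z$ be their union together with $\Gamma$.

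Suppose an end row of a claimed run $R$ is not pinned. The square beyond it was not loose, so it belonged to a rectangle $R'$ claimed earlier, whose columns include those of $R$. The facing row of $R'$ is pinned. This is immediate if $R'$ is a tile. If $R'$ is a run, then when it was claimed the square beyond it was neither loose, by maximality, nor claimed, since it meets $R$.

Thus each end of $R$ has a *lid*: a pinned shelf that spans the columns of $R$ and lies in its end row or the adjacent row. By the same argument, each run still loose at the end lies between two adjacent cells of $Z$, one above and one below. Such a run has width $1$ and weight less than $1$.

**Lemma 4.4.** *Let $\varphi(x,t)=(x,g(x,t))$, where $g$ is nondecreasing in $t$ and $\varphi$ fixes every cell of $Z$. For every staircase $\sigma$, the cells $c\notin\Gamma$ with $\varphi(c)\in\sigma$ have total weight $O(N)$.*

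*Proof.* A claimed tile is mapped into itself, so these tiles contribute $O(N)$ by Lemma 4.3. A run that remains loose is mapped between its two adjacent cells of $Z$. Hence each cell of $\sigma$ receives weight less than $2$ from such runs.

A claimed run $R$ is mapped between its lids, and its weight is less than three times its width. So it suffices to bound the total width of the claimed runs that contribute. If $\sigma$ meets neither lid of such an $R$, then it crosses $R$ from side to side. The runs are disjoint, so these widths sum to at most $2N$. Otherwise $\sigma$ meets a lid. A cell of a shelf serves as part of a lid for at most three runs, so these widths sum to $O(N)$ by Lemma 4.3. ∎

### 4.3 Merging Cells

We next find such a map that respects dependencies and takes few values. Write $t(c)$ for the row of $c$, and define
$$L(c)=\max\{t(P):P\in Z,\ P\preceq c\},\qquad U(c)=\min\{t(F):F\in Z,\ c\preceq F\}.$$
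Both functions are monotone with respect to $\preceq$. We have $L(c)\le t(c)\le U(c)$, with equality on $Z$. Let $\alpha(x)$ be the largest number of pairwise disjoint intervals $[L(c),U(c)]$ with $c$ in column $x$.

**Lemma 4.5.** *There is a $\preceq$-monotone integer function $g$ with $L\le g\le U$ that takes at most $2\alpha(x)$ values on column $x$.*

*Proof.* We define $g$ column by column, maintaining the following property.

> (∗) If $c$ and $c'$ are in one column and $g(c)<g(c')$, then $g(c)\le L(c')$.

Start column $x$ by setting $g(x,t)=\max\{L(x,t),\,g(x-1,t-1)\}$, omitting the second term if it is outside the grid. This is nondecreasing in $t$, and is at most $U$ because $U$ is monotone. Property (∗) is immediate if $g=L$ at $c$ or at $c'$. Otherwise it follows from (∗) in column $x-1$ and the monotonicity of $L$.

Now repeat the following while possible. If $v<v'$ are consecutive values in the column, and the lowest cell with value $v$ has $U\ge v'$, replace $v$ by $v'$ throughout the column. This preserves monotonicity and the bound $g\le U$. It also preserves (∗), since every cell with value greater than $v'$ already has $L\ge v'$.

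Let $v_1<\dots<v_k$ be the final values, and let $c_i$ be the lowest cell with value $v_i$. Then $U(c_i)<v_{i+1}\le L(c_{i+2})$. So the intervals of $c_1,c_3,c_5,\dots$ are disjoint, and $k\le2\alpha(x)$. ∎

The next lemma is proved in Appendix A.

**Lemma 4.6.** $\sum_x\alpha(x)=O(\Lambda)$.

### 4.4 Overall Analysis

*Proof of Theorem 3.1.* Take $g$ from Lemma 4.5 and let $\varphi(x,t)=(x,g(x,t))$. The cells with a common image form a *class*. There are $O(\Lambda)$ classes by Lemma 4.6.

A class is an interval of one column. It contains at most one cell of $\Gamma$, since $\varphi$ fixes $\Gamma$. Divide its nodes into at most three *groups*: those below this cell, those in it, and those above it. A class with no cell of $\Gamma$ is a single group. Cut each group greedily, in topological order, into kernels of weight at most $1$. This gives $O(\Lambda+w(H))=O(n+w(H))$ kernels, each in one phase.

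Along an edge of $H$, neither coordinate of $\varphi$ decreases. Within a class an edge never goes to a lower group, and within a group it never goes to an earlier kernel. So the graph of kernels is acyclic.

Consider a path in this graph. The images of its classes lie on one staircase, so it visits $O(N)$ groups. A group in a cell of $\Gamma$ has no internal edges, and contributes at most one kernel to the path. Any other group, of weight $w$, contributes at most $2w+1$. By Lemma 4.4, these groups have total weight $O(N)$. Hence the path has $O(N)$ kernels, and labeling kernels by their depth gives $O(n)$ rounds. ∎

## 5 The Lower Bounds

### 5.1 Staggered Scans

Our computations read $n$ arrays of $n$ blocks each, where $n$ is a large multiple of $4$. Array $a$ is read by $s$ *scans* $R(a,1),\dots,R(a,s)$. Each scan is a subdag that reads every block of the array.

We require $R(a,j)$ to finish before $R(a',j')$ starts whenever $a<a'$ and $j<j'$. To enforce this, add nodes $z(a,j)$, where $z(a,j)$ follows $R(a,j)$ and precedes $z(a+1,j)$, $z(a,j+1)$ and $R(a+1,j+1)$. A path visits at most $s$ scans and at most $n+s$ of these nodes.

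The sequential order handles one array at a time and advances its $s$ scans together, so it loads each array once. A fast parallel execution cannot do this. Call a scan *$\Delta$-slow* if it finishes at least $\Delta$ time units after it has read the first half of its array.

**Lemma 5.1.** *Suppose each cache holds $m'$ blocks and $n\ge4pm'$. If an execution takes time at most $n\Delta/4$, and at least half of the scans are $\Delta$-slow, then it incurs at least $sn^2/16$ misses.*

*Proof.* Divide time into $n/4$ windows of length $\Delta$, and fix $i\le n/2$. Assign each slow scan to the window in which it first reads block $i$ of its array. No window receives both $R(a,j)$ and $R(a',j')$ with $a<a'$ and $j<j'$.

Within one window, set aside for each array the scan with the largest $j$. The remaining scans have distinct values of $j$. For if $R(a,j)$ and $R(a',j)$ both remained with $a<a'$, then $R(a,j)$ and the scan set aside for $a'$ would form a forbidden pair. So at most $s$ scans remain in each window, and at least $sn/2-sn/4=sn/4$ are set aside in total.

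Summing over $i$, there are at least $sn^2/8$ pairs consisting of a window and a block read in it. At most $pm'n/4\le sn^2/16$ of these have the block in a cache at the start of the window. Each of the others accounts for a distinct miss. ∎

### 5.2 Proof of Theorem 2.3

**Serial scans.** Let each scan be a chain that spends $h$ nodes on each block in turn. Then $Q=n^2$, $T_1=sn(hn+1)$ and $T_\infty=O(shn)$. Every scan is $(hn/2)$-slow. So every execution takes time more than $hn^2/8$ or incurs at least $sQ/16$ misses. With $h=1$ we have $T_1/(16s)\le n^2/8$, which proves (i).

For (ii), first let $\rho>b$. Take $s=\lfloor\min\{\rho,\sqrt{p\rho/b}\}\rfloor$ and $h=\lceil\rho/s\rceil$. Then $T=\Theta(T_1)=\Theta(\rho Q)$ and $h\ge bs/p$. Every execution takes time
$$\Omega\big(Q\min\{h,\,bs/p\}\big)=\Omega(bsQ/p)=\Omega\big(\min\{bT_1/p,\ \sqrt{T\cdot bQ/p}\,\}\big).$$
It also takes time at least $T_1/p$, and the bound follows.

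**Layered scans.** Now let $\rho\le b$. Here the scans must be slow because of their transfers. Take $s=\lceil\min\{\rho,\sqrt p\}/6\rceil\le m/3$ and $q=\lfloor m/(3s)\rfloor$, and let $4q$ divide $n$. Fix a bounded-degree expander $X$ on $q$ vertices, in which every set of $k\le3q/4$ vertices has $\Omega(k)$ outgoing edges.

A scan consists of $n/q$ layers of $q$ nodes, each layer entirely preceding the next. Node $k$ of a layer reads the next unread array block. It also reads the outputs of node $k$ and its neighbors in $X$ from the previous layer, if there is one. Outputs are written alternately into two sets of $q$ blocks that belong to the scan.

The sequential order advances the $s$ scans of an array layer by layer. This needs $2qs+q\le m$ blocks of cache, so $Q=\Theta(n^2)$. Also $T_\infty=O(sn)$ and the work is $\Theta(sn^2)$. Add isolated nodes to make $T_1=\Theta(\rho Q)$, so that $T=\Theta(bQ)$.

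Call a layer *split* if no processor executes more than $3/4$ of its nodes. In a split layer, $\Omega(q)$ edges of $X$ have their ends executed by different processors. Each such edge forces a load for the next layer, and each load is counted $O(1)$ times. So if at least half of the scans have at least half of the layers in their second half split, there are $\Omega(sn^2)$ misses.

Otherwise, let $D=\lceil4m/q\rceil+2=O(s)$. In at least half of the scans, the second half contains $\Omega(n/(qD))$ disjoint stretches of $D$ consecutive layers, each ending in a layer that is not split. We claim that each such stretch takes time at least $bq/4$.

Let $\pi$ be the processor that executes more than $3q/4$ nodes of the last layer of the stretch. For each of their indices $k$, either $\pi$ executes node $k$ in all $D$ layers, or it loads an output of node $k$ produced during the stretch. If at least $q/4$ indices are of the second kind, the claim holds. If not, $\pi$ reads more than $Dq/2\ge2m+q$ array blocks during the stretch. It then makes at least $q$ complete loads, and again the claim holds.

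Thus half of the scans are $\Delta$-slow for some $\Delta=\Omega(bn/s)$. By Lemma 5.1, the execution takes time $\Omega(bn^2/s)$ or incurs $\Omega(sn^2)$ misses. Since $s\le\sqrt p$, in all cases its time is
$$\Omega(bsQ/p)=\Omega\big(\min\{bT_1/p,\ bQ/\sqrt p\}\big).$$
This is the required bound, as $T=\Theta(bQ)$. In both constructions $Q/T_\infty\to\infty$ as $n\to\infty$. ∎

## References

[1] U. Acar, G. Blelloch, R. Blumofe. The data locality of work stealing. *Theory Comput. Syst.* 35, 2002.

[2] L. Arge, M. Goodrich, M. Nelson, N. Sitchinava. Fundamental parallel algorithms for private-cache chip multiprocessors. *SPAA*, 2008.

[3] G. Blelloch, P. Gibbons. Effectively sharing a cache among threads. *SPAA*, 2004.

[4] R. Blumofe, M. Frigo, C. Joerg, C. Leiserson, K. Randall. An analysis of dag-consistent distributed shared-memory algorithms. *SPAA*, 1996.

[5] T. Böhnlein, P. A. Papp, A. N. Yzelman. Red-blue pebbling with multiple processors: time, communication and memory trade-offs. arXiv:2409.03898.

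[6] R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.

[7] R. Cole, V. Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. arXiv:1705.08350.

[8] D. Dinh, H. V. Simhadri, Y. Tang. Extending the nested parallel model to the nested dataflow model with provably efficient schedulers. arXiv:1602.04552.

[9] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 1997.

[10] M. Frigo, V. Strumpen. The cache complexity of multithreaded cache oblivious algorithms. *SPAA*, 2006.

[11] R. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17, 1969.

[12] Y. Gu, Z. Napier, Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994.

[13] M. Herlihy, Z. Liu. Well-structured futures and cache locality. *PPoPP*, 2014.

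[14] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[15] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. *STOC*, 2020. arXiv:1910.14008.

[16] C. Papadimitriou, J. Ullman. A communication-time tradeoff. *SIAM J. Comput.* 16, 1987.

[17] K. Singer, Y. Xu, I-T. A. Lee. Proactive work stealing for futures. *PPoPP*, 2019.

[18] D. Spoonhower, G. Blelloch, P. Gibbons, R. Harper. Beyond nested parallelism: tight bounds on work-stealing overheads for parallel futures. *SPAA*, 2009.

[19] E. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.

## A Proof of Lemma 4.6

Let $\varepsilon=1/160$. A *stretch* of a staircase is a set of consecutive steps. It is *steep* if at least $1/4$ of its steps are vertical, and *flat* if at most a $5\varepsilon$ fraction are. We first bound how often the two kinds can alternate.

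**Lemma A.1.** *Fix a staircase. For each step $e$, let $k(e)$ be the largest $k$ for which there are stretches*
$$e\in S_1\subseteq\Phi_1\subseteq S_2\subseteq\dots\subseteq\Phi_{k-1}\subseteq S_k$$
*with every $S_j$ steep and every $\Phi_j$ flat, or $0$ if there are none. Then $\sum_e k(e)\le4N$.*

*Proof.* Let $E_1$ be the set of all steps. Let $E_i'$ be the union of the flat stretches contained in $E_i$, and let $E_{i+1}$ be the union of the steep stretches contained in $E_i'$. A step $e$ lies in $E_1,\dots,E_{k(e)}$.

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Writing $V(\cdot)$ for the number of vertical steps, we get
$$|E_{i+1}|\le8V(E_{i+1})\le8V(E_i')\le80\varepsilon|E_i'|\le|E_i|/2 .$$
Hence $\sum_i|E_i|\le2|E_1|\le4N$. ∎

*Proof of Lemma 4.6.* Sort the skeleton's staircases by letting the $i$th one take the $i$th lowest cell on each antidiagonal. The results are again staircases, with the same union $\Gamma$, and each lies weakly below the next.

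In each column $x$, fix $\alpha(x)$ disjoint intervals $J=[t(P),t(F)]$, where $P,F\in Z$ and $P\preceq c\preceq F$ for a cell $c$ of that column. Let $P$ be $d$ columns to the left of $x$, and let $F$ be $e$ columns to the right. Then
$$d+e\le t(F)-t(P)<|J|.$$
We count each interval in the first case below that applies to it.

**Case 1: $\{x\}\times J$ meets $\Gamma$.** There are at most $|\Gamma|$ such intervals.

**Case 2: $P$ lies on a pinned shelf of length $\ell\ge\varepsilon d/4$, or $F$ lies on one of length $\ell\ge\varepsilon e/4$.** A given shelf can play this role in $O(\ell)$ columns. In each column it does so for at most one interval, since the interval contains the shelf's row. There are $O(w(H))$ such intervals.

In the remaining cases $d,e\ge1$, and there are cells $P',F'\in\Gamma$ with
$$\operatorname{dist}(P,P')\le\varepsilon d,\qquad\operatorname{dist}(F,F')\le\varepsilon e.$$
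Each staircase of the skeleton crosses column $x$ either entirely below $J$ or entirely above it. Call it *low* or *high* accordingly.

**Case 3: one of $P',F'$ is on a low staircase and the other is on a high one.** Give each cell outside $\Gamma$ the mass $1/G$, where $G$ is the number of cells in the maximal antidiagonal segment through it that avoids $\Gamma$. The total mass equals the number of these segments, which is at most $|\Gamma|$.

Let $c\in\{x\}\times J$. Both staircases pass within distance less than $2|J|$ of $c$. By Fact 4.1 they meet the antidiagonal of $c$ within this distance, the low one to the right of $c$ and the high one to the left. So $G<4|J|$ at $c$, and $\{x\}\times J$ has mass more than $1/4$. There are at most $4|\Gamma|$ such intervals.

**Case 4: $P'$ and $F'$ are both on low staircases, or both on high ones.** A half-turn of the grid exchanges these two situations, so we consider only the first. Assign the interval to the highest low staircase $\gamma$.

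Fix $\gamma$ and $x$. Let $J_1<\dots<J_k$ be the intervals of column $x$ assigned to $\gamma$, and index their data by $j$. Take the top cell $O$ of $\gamma$ in column $x$ as the origin, and let $h_j=t(F_j)$. Then $t(P_j)>0$ and $d_j+e_j<h_j$.

Let $A_j$ and $B_j$ be the cells of $\gamma$ on the antidiagonals of $P_j'$ and $F_j'$. They lie weakly above and to the left of $P_j'$ and $F_j'$, respectively. So $A_j$ is at least $(1-\varepsilon)d_j$ columns to the left of $O$, and precedes $O$ on $\gamma$. Therefore
$$t(P_j)-\varepsilon d_j\le t(P_j')\le t(A_j)\le0 .$$
This has two consequences.

- For $j\ge2$, we have $h_{j-1}<t(P_j)\le\varepsilon d_j$.
- From $A_j$ to $O$ there are between $(1-\varepsilon)d_j$ and $2d_j$ steps, of which at most $\varepsilon d_j$ are vertical.

Also $t(B_j)\ge t(F_j')\ge(1-\varepsilon)h_j$. So $B_j$ follows $O$, and from $O$ to $B_j$ there are at most $h_j+2e_j$ steps, of which at least $(1-\varepsilon)h_j$ are vertical.

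Let $S_j$ be the stretch from $A_j$ to $B_j$. It has at most $3h_j$ steps, so it is steep. For $j<k$, let $\Phi_j$ be the stretch from $A_{j+1}$ to $B_j$. It has at least $(1-\varepsilon)d_{j+1}$ steps, of which at most $\varepsilon d_{j+1}+3h_j\le4\varepsilon d_{j+1}$ are vertical. So it is flat.

The stretch $S_j$ has fewer than $3\varepsilon d_{j+1}$ steps, while $A_{j+1}$ and $B_{j+1}$ are each at least $(1-\varepsilon)d_{j+1}$ steps from $O$. Hence $S_j\subseteq\Phi_j\subseteq S_{j+1}$. All these stretches contain the step leaving $O$, and different columns give different such steps. By Lemma A.1, at most $4N$ intervals are assigned to $\gamma$. There are $O(\Lambda/N)$ staircases, so this case contributes $O(\Lambda)$. ∎

## B Computing the Schedules

We may assume $p\le T_1$. Only the choice of the skeleton and the use of minimax in Section 3.1 are not already explicit. For both we use the Hedge algorithm [9]. With $E$ experts and gains in $[0,1]$, its average gain over $R$ rounds is within $O(\sqrt{(\log E)/R})$ of that of the best expert.

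**The skeleton.** We follow the rounding scheme of [15]. Scale the weights to total $1$. For a set $S$ of staircases, let $f_S(\sigma)$ be the weight of the cells strictly closer to $\sigma$ than to $S$. By Fact 4.1, $f_S(\sigma)$ is a sum of terms, one for each cell of $\sigma$.

Run Hedge with the staircases as experts and gains $f_{S_i}$ in round $i$. Its distribution $\mu_i$ is a product over the cells of $\sigma$, so we can sample from it and compute expected gains by dynamic programming. Let $S_i$ consist of $k$ independent samples from $\mu_i$. By symmetry among $k+1$ samples, the expected gain is at most $1/(k+1)$. Redraw $S_i$ until the expected gain given $S_i$ is at most $2/k$. There are fewer than $4^N$ experts, so after $O(Nk^2)$ rounds every staircase has average gain at most $3/k$.

Let $r_c$ be a median over $i$ of $\operatorname{dist}(c,S_i)$. For every $\sigma$, the cells with $\operatorname{dist}(c,\sigma)<r_c$ have weight at most $6/k$. Some $S_i$ satisfies $\operatorname{dist}(c,S_i)\le r_c$ for cells of at least half the weight. Keep this $S_i$ and discard those cells.

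Repeat on the remaining cells, using $\lceil k(2/3)^j\rceil$ samples in repetition $j$, until their weight is at most $1/k$. The kept sets contain $O(k)$ staircases in all. The cells closer to any given $\sigma$ than to all of them have weight at most $1/k+\sum_j(6/k)(3/4)^j=O(1/k)$. This gives (1).

**The random partition.** Run Hedge with the gaps as experts, answering each distribution $\nu$ with the partition constructed in Section 3.1. The gain of a gap is the number of kernels straddling it, scaled by $\Theta(pT_\infty)$. After $O(T_\infty^2\log T_1)$ rounds, a uniformly chosen answer has $O(p)$ expected straddling kernels at every gap.
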